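\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\title{Universality and P-completeness of lexicographic log-Chebyshev solutions to problems of pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We study ratings of alternatives obtained by log-Chebyshev approximation of pairwise comparison matrices under the lexicographic ordering and lexicographic max-ordering principles. Tropical algebra gives these ratings by recurrences, and we ask whether the recurrences can be reduced to a direct formula or evaluated in parallel. We show that every straight-line program of max-algebra, with inputs between $1/2$ and $2$, is simulated by a rating problem of polynomial size: the ratio of two ratings is a known positive power of the output. It follows that varying one judgment can reverse the order of two alternatives exponentially many times, that max-algebraic formulas for the solutions need linear depth, and that the problem with one interval judgment is NP-hard. We then prove that, when the number of criteria is part of the input, ranking two alternatives is P-complete, even if all judgments are $1/2$, $1$ or $2$ and the two ratings differ by at least five percent. All these results also hold for one matrix whose individual comparisons serve as criteria. As applications, we prove the P-completeness of max-balancing and of the nucleolus of unweighted bipartite matching games, and the P-hardness of computing the doubly stochastic scaling of a zero-one matrix of order $N$ to accuracy $2^{-N}$.
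\end{abstract}

\section{Introduction}

A pairwise comparison problem asks for absolute ratings of alternatives, given estimates of the ratios between these ratings. The estimates usually contradict each other, and the best known ways to reconcile them are the principal eigenvector method \cite{Saaty1977} and the geometric mean method \cite{Crawford1985}. A third way is to minimize the largest error on the logarithmic scale. This log-Chebyshev approximation is naturally treated in max-algebra, where the optimal error is a spectral radius and the optimal vectors are generated by a Kleene star matrix \cite{Elsner2004,Krivulin2019}.

With several criteria there are several errors to minimize, and one needs a principle of optimality. Min-max and Pareto-optimal solutions are examined in \cite{Gursoy2013,Krivulin2021}. Krivulin \cite{Krivulin2024} (see also \cite{Krivulin2026}) solves the problem with $n$ alternatives and $m$ criteria under three principles. His max-ordering solution is a direct formula of the same kind as for one criterion, but it is only weakly Pareto-optimal. His lexicographic ordering and lexicographic max-ordering solutions are Pareto-optimal. They are given by recurrences of up to $m$ steps, which take $O(m^{2}n^{5})$ scalar operations. Interval versions of these solutions are proposed in \cite{Krivulin2024} for further research.

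The main attraction of the tropical approach is that it yields explicit solutions, which can be analyzed as functions of the data. This raises the question of whether the recurrences are essential. Each of their steps consists of matrix operations that are easy to perform in parallel, and one might hope that further algebra would merge the steps into one.

The question is of interest even for one matrix. If every single comparison is treated as a criterion, then lexicographic max-ordering selects the strict Chebyshev approximation in the sense of Rice \cite{Rice1962}. It coincides with the max-balancing of H.~Schneider and M.~H.~Schneider \cite{Schneider1991}, for which the classical algorithms \cite{Schneider1991,Young1991} contract one critical cycle after another.

In this paper, we show that the recurrences are essential in all these cases. There are two main results. The first (Theorem~\ref{T-universal}) says that lexicographic solutions can express, on a bounded domain and up to a known positive power, everything that max-algebra can compute, with a polynomial increase in size. From this we derive an unconditional lower bound on the depth of solution formulas, an exponential number of rank reversals caused by one judgment, and the NP-hardness of the interval problem.

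The second result (Theorem~\ref{T-complete}) determines the complexity of the solutions on the scale $\{1/2,1,2\}$, which only allows the answers ``worse'', ``equal'' and ``better''. When the number of criteria is part of the input, ranking two alternatives is P-complete, and it remains so under the promise that their ratings differ by a factor of at least $1.05$. Thus the ratings cannot even be approximated to within two percent by a fast parallel algorithm unless $\mathrm{P}=\mathrm{NC}$. In contrast, the max-ordering and geometric mean solutions on this scale are computable in NC.

Because the second construction uses no large numbers, it applies to unweighted combinatorial problems. We obtain P-completeness for max-balancing and for the nucleolus of bipartite matching games. We also obtain P-hardness for doubly stochastic scaling of zero-one matrices to exponentially small error. Polynomial sequential algorithms for these three problems are classical \cite{Schneider1991,Solymosi1994,Kalantari1996}, and we are not aware of earlier P-hardness results for them.

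The closest earlier results are the P-completeness of linear programming \cite{Dobkin1979} and of maximum flow \cite{Goldschlager1982}. The former uses general linear constraints and the latter uses exponentially large capacities, and neither is available on a three-point scale. We borrow several known devices. Negation is removed by keeping two complementary signals \cite{Goldschlager1977}, and networks of maximum, minimum and averaging nodes are familiar from stochastic games \cite{Condon1992}. Iterating the tent map to obtain depth bounds follows \cite{Telgarsky2016}, and enumerating the candidate solutions of a hard problem along one parametric path is in the spirit of \cite{Disser2019}. The new ingredient is a family of approximation problems in which later stages of a computation cannot disturb earlier ones, although all ratings are optimized jointly.

Section~\ref{S-problems} states the problems, and Section~\ref{S-prelim} collects preliminary material. In Section~\ref{S-networks}, we construct problems with prescribed solutions. The main theorems are proved in Sections~\ref{S-universal} and \ref{S-complete} and applied in Section~\ref{S-applications}. Section~\ref{S-example} gives a small example, and Section~\ref{S-conclusion} discusses the limits of the results.

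\section{Multicriteria Pairwise Comparison Problems}
\label{S-problems}

A pairwise comparison matrix is a positive $(n\times n)$-matrix $\bm{C}=(c_{ij})$ with $c_{ij}c_{ji}=1$. The error of a positive vector of ratings $\bm{x}=(x_{i})$ with respect to $\bm{C}$ is
\begin{equation*}
\bm{x}^{-}\bm{C}\bm{x}
=
\max_{1\leq i,j\leq n}\frac{c_{ij}x_{j}}{x_{i}}.
\end{equation*}
Proportional vectors are regarded as the same solution.

\subsection{Lexicographic Ordering and Max-Ordering Solutions}

Given pairwise comparison matrices $\bm{C}_{1},\ldots,\bm{C}_{m}$, consider the problem
\begin{equation}
\min_{\bm{x}>\bm{0}}\quad
(\bm{x}^{-}\bm{C}_{1}\bm{x},\ldots,\bm{x}^{-}\bm{C}_{m}\bm{x}).
\label{P-multi}
\end{equation}
The problem in \cite{Krivulin2024} also admits bounds on the ratios of ratings. We do not need them, so our lower bounds apply to the constrained problem as well.

We use the standard principles of optimality \cite{Ehrgott2005}. A \emph{max-ordering solution} minimizes the largest of the $m$ errors. A \emph{lexicographic ordering solution} makes the vector of errors lexicographically minimal. A \emph{lexicographic max-ordering solution} does the same after the errors are sorted in nonincreasing order.

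\subsection{Strict Solution for a Single Matrix}

For one matrix $\bm{C}$, define the error of the pair $\{i,j\}$ as the larger of $c_{ij}x_{j}/x_{i}$ and its reciprocal. A \emph{strict solution} for $\bm{C}$ is a vector that makes the sorted vector of the errors of all pairs lexicographically minimal.

Our constructions handle the three lexicographic notions at once. We call $\bm{x}$ the \emph{common solution} for $\bm{C}_{1},\ldots,\bm{C}_{m}$ and $\bm{C}$ if it is the unique lexicographic ordering solution of \eqref{P-multi}, the unique lexicographic max-ordering solution of \eqref{P-multi}, and the unique strict solution for $\bm{C}$.

\section{Preliminary Definitions, Notation and Results}
\label{S-prelim}

\subsection{Max-Algebra and Programs}

Max-algebra is the set of nonnegative reals with the addition $a\oplus b=\max(a,b)$ and the usual multiplication, extended to matrices in the standard way. The Kleene star of a matrix $\bm{A}$ of order $n$ is $\bm{A}^{\ast}=\bm{I}\oplus\bm{A}\oplus\cdots\oplus\bm{A}^{n-1}$, and its spectral radius is $\bigoplus_{k=1}^{n}(\mathop\mathrm{tr}\bm{A}^{k})^{1/k}$. All logarithms are to base $2$.

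By \cite{Krivulin2024}, the max-ordering solutions of \eqref{P-multi} are generated by the columns of $(\theta^{-1}\bm{A})^{\ast}$, where $\bm{A}=\bm{C}_{1}\oplus\cdots\oplus\bm{C}_{m}$ and $\theta$ is the spectral radius of $\bm{A}$. The lexicographic ordering solutions are generated by $\bm{B}_{m}^{\ast}$, where
\begin{equation}
\bm{B}_{0}=\bm{0},
\qquad
\bm{B}_{k}=\theta_{k}^{-1}\bm{C}_{k}\oplus\bm{B}_{k-1},
\qquad
k=1,\ldots,m,
\label{E-recurrence}
\end{equation}
and $\theta_{k}$ is given by traces of products of $\bm{C}_{k}$ and $\bm{B}_{k-1}$.

A \emph{program} of length $\ell$ has registers $r_{1},\ldots,r_{w}$, which initially hold positive inputs $t_{1},\ldots,t_{w}$. It executes a fixed sequence of $\ell$ instructions of the forms
\begin{equation*}
r_{i}\leftarrow r_{j}\oplus r_{k},
\qquad
r_{i}\leftarrow r_{j}r_{k}\quad(j\ne k),
\qquad
r_{i}\leftarrow r_{j}^{-1}.
\end{equation*}
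Its output $F(t_{1},\ldots,t_{w})$ is the final value of $r_{1}$. Copying, squaring and taking a minimum each require a few instructions, and constants are obtained by fixing inputs. These programs are the tropical circuits with division; see \cite{Fomin2016,Hertrich2025} for their power and their relation to neural networks.

\subsection{Parallel Complexity}

The class NC consists of the problems solvable in polylogarithmic time by polynomially many processors. A problem is P-hard if every problem in P reduces to it in logarithmic space, and P-complete if it also belongs to P. No P-hard problem is in NC unless $\mathrm{P}=\mathrm{NC}$ \cite{Greenlaw1995}.

A monotone circuit is a sequence of AND and OR gates, each with two operands that are earlier gates or the constants true and false. Deciding whether the last gate is true is P-complete \cite{Goldschlager1977}.

\subsection{Comparison of Sorted Vectors}

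\begin{lemma}
\label{L-sorted}
Let $\bm{z},\bm{z}^{\ast}\in\mathbb{R}^{q}$, and let $I$ be a proper subset of $\{1,\ldots,q\}$. Suppose that $z_{i}\geq z_{i}^{\ast}$ for all $i\in I$, and that $\max_{i\notin I}z_{i}>\max_{i\notin I}z_{i}^{\ast}$. Then, after sorting in nonincreasing order, $\bm{z}$ is lexicographically greater than $\bm{z}^{\ast}$.
\end{lemma}
\begin{proof}
Put $M=\max_{i\notin I}z_{i}$, and let $r$ be the number of entries of $\bm{z}^{\ast}$ that are at least $M$. Their indices lie in $I$. Hence the first $r$ sorted entries of $\bm{z}$ are no smaller than those of $\bm{z}^{\ast}$, and $\bm{z}$ has at least $r+1$ entries that are at least $M$. The sorted entry number $r+1$ is therefore larger in $\bm{z}$ than in $\bm{z}^{\ast}$.
\end{proof}

\section{Problems with Prescribed Solutions}
\label{S-networks}

\subsection{Rigid Networks}

A \emph{network} is a directed graph without loops, with at most one arc between any two vertices, and with a real length $d_{e}$ on each arc $e$. Given heights $\bm{y}=(y_{i})$ of the vertices, the \emph{slack} of an arc $e=(i,j)$ is
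\begin{equation*}
\sigma_{e}(\bm{y})=d_{e}+y_{j}-y_{i}.
\end{equation*}

Suppose that the arcs are partitioned into nonempty groups $E_{1},\ldots,E_{m}$. Fix heights $\bm{y}^{\ast}$, and call $g_{k}=\min_{e\in E_{k}}\sigma_{e}(\bm{y}^{\ast})$ the \emph{gap} of group $k$. The network is \emph{rigid} at $\bm{y}^{\ast}$ if the following conditions hold.
\begin{enumerate}[(R1)]
\item
The gaps satisfy $g_{1}\leq\cdots\leq g_{m}$.
\item
Whenever $\bm{y}-\bm{y}^{\ast}$ is not constant, there is an index $k$ such that $\sigma_{e}(\bm{y})=\sigma_{e}(\bm{y}^{\ast})$ for all $e\in E_{1}\cup\cdots\cup E_{k-1}$, and $\sigma_{e}(\bm{y})<g_{k}$ for some $e\in E_{k}$.
\end{enumerate}

We build rigid networks in stages, starting from a root $o$ with $y_{o}^{\ast}=0$. Stage $k$ adds new vertices $v_{1},\ldots,v_{L-1}$, where $L\geq2$, and a group $E_{k}$ divided into $L$ \emph{links}. The first link is a nonempty set of arcs from old vertices to $v_{1}$. Each arc $(v_{q},v_{q+1})$ forms a link by itself. The last link is a nonempty set of arcs from $v_{L-1}$ to old vertices. The result is called a \emph{chain network}.

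The slack of a link is the least slack of its arcs. For fixed heights of the old vertices, the first and last links have slacks $y_{v_{1}}-a$ and $b-y_{v_{L-1}}$, where
\begin{equation*}
a=\max_{e=(i,v_{1})\in E_{k}}(y_{i}-d_{e}),
\qquad
b=\min_{e=(v_{L-1},j)\in E_{k}}(y_{j}+d_{e}).
\end{equation*}
The sum of the $L$ link slacks thus does not depend on the new heights, and exactly one choice of these heights makes the link slacks equal. We extend $\bm{y}^{\ast}$ by this choice. The common value of the link slacks is then $g_{k}$.

\begin{lemma}
\label{L-chain}
A chain network satisfies (R2). If $y_{o}=0$, one can take for $k$ the first stage that adds a vertex at which $\bm{y}$ and $\bm{y}^{\ast}$ differ.
\end{lemma}
\begin{proof}
Adding a constant to $\bm{y}$ changes no slack, so we may assume that $y_{o}=0$. With $k$ as in the statement, the arcs of earlier stages have the same slacks at $\bm{y}$ and $\bm{y}^{\ast}$. The link slacks of stage $k$ at $\bm{y}$ have mean $g_{k}$ and are not all equal. Hence one of them is less than $g_{k}$.
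\end{proof}

\begin{lemma}
\label{L-cut}
Let a network be rigid at $\bm{y}^{\ast}$, and let $U$ be a nonempty proper set of vertices. Then, at $\bm{y}^{\ast}$, the least slack $\sigma_{\mathrm{in}}$ of the arcs entering $U$ equals the least slack $\sigma_{\mathrm{out}}$ of the arcs leaving $U$.
\end{lemma}
\begin{proof}
Otherwise, replacing $U$ by its complement if necessary, we have $\sigma_{\mathrm{in}}<\sigma_{\mathrm{out}}$, where an empty minimum is $+\infty$. Raise the heights on $U$ by $\varepsilon$ with $0<\varepsilon<\sigma_{\mathrm{out}}-\sigma_{\mathrm{in}}$, and take $k$ from (R2). Every arc entering $U$ changes its slack, so its group has index at least $k$. By (R1), $\sigma_{\mathrm{in}}\geq g_{k}$. Only arcs leaving $U$ lose slack, and their slacks remain above $\sigma_{\mathrm{in}}$. Thus no arc of $E_{k}$ gets a slack below $g_{k}$, contrary to (R2).
\end{proof}

\subsection{From Networks to Pairwise Comparison Matrices}

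Take a network, a real number $R$ and a skew-symmetric matrix $(f_{ij})$ indexed by the vertices. Start from the pairwise comparison matrix with entries $2^{f_{ij}}$. To \emph{insert} an arc $e=(i,j)$ means to replace two of its entries by
\begin{equation*}
c_{ji}=2^{R-d_{e}},
\qquad
c_{ij}=2^{d_{e}-R}.
\end{equation*}
Let $\bm{C}_{k}$ be obtained by inserting the arcs of $E_{k}$, and $\bm{C}$ by inserting all arcs.

\begin{lemma}
\label{L-transfer}
Suppose that the network is rigid at $\bm{y}^{\ast}$ and that
\begin{equation}
\sigma_{e}(\bm{y}^{\ast})\leq R
\quad\text{for all arcs }e,
\qquad
|f_{ij}-y_{i}^{\ast}+y_{j}^{\ast}|\leq R-g_{m}
\quad\text{for all }i,j.
\label{I-background}
\end{equation}
Then the vector $(2^{y_{i}^{\ast}})$ is the common solution for $\bm{C}_{1},\ldots,\bm{C}_{m}$ and $\bm{C}$.
\end{lemma}
\begin{proof}
Write $x_{i}=2^{y_{i}}$ and take logarithms of all errors. The pair that carries an inserted arc $e$ has error $|R-\sigma_{e}(\bm{y})|$. At $\bm{y}^{\ast}$, the largest of these errors over $E_{k}$ is $R-g_{k}$, and every pair without an inserted arc has error at most $R-g_{m}$. By (R1), the error of $\bm{y}^{\ast}$ with respect to $\bm{C}_{k}$ is $R-g_{k}$.

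Let $\bm{y}-\bm{y}^{\ast}$ be nonconstant, and take $k$ from (R2). The error of $\bm{y}$ with respect to $\bm{C}_{l}$ is at least $R-g_{l}$ for $l<k$, and it exceeds $R-g_{k}$ for $l=k$. So $\bm{y}$ is strictly worse than $\bm{y}^{\ast}$ in the lexicographic ordering. By (R1) and Lemma~\ref{L-sorted} with $I=\{1,\ldots,k-1\}$, it is also strictly worse in the lexicographic max-ordering.

For the matrix $\bm{C}$, let $I$ consist of the pairs that carry arcs of $E_{1},\ldots,E_{k-1}$. These pairs have the same errors at $\bm{y}$ and $\bm{y}^{\ast}$. All other pairs have errors at most $R-g_{k}$ at $\bm{y}^{\ast}$, and one of them has a larger error at $\bm{y}$. Lemma~\ref{L-sorted} applies again.
\end{proof}

\section{Simulation of Max-Algebraic Programs}
\label{S-universal}

\subsection{Universality Theorem}

\begin{theorem}
\label{T-universal}
Let $F$ be computed by a program of length $\ell$ with $w$ registers. Put $n=2w(\ell+1)+1$ and $m=w(2\ell+1)$. One can construct in polynomial time pairwise comparison matrices $\bm{C}_{1},\ldots,\bm{C}_{m}$ and $\bm{C}$ of order $n$ with the following properties.
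\begin{enumerate}[(i)]
\item
The input $t_{k}$ occurs only in $\bm{C}_{k}$ and $\bm{C}$, as one entry $2^{k-m-1}t_{k}$ and its reciprocal. All other entries are integer powers of $2$ between $2^{-m}$ and $2^{m}$.
\item
For all $t_{1},\ldots,t_{w}\in[1/2,2]$, the matrices have a common solution $\bm{x}$, and
\begin{equation*}
x_{1}/x_{2}=F(t_{1},\ldots,t_{w})^{1/(3\cdot2^{\ell})}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
We construct a chain network. Put $\tau_{k}=\log t_{k}\in[-1,1]$. For $k=1,\ldots,w$, stage $k$ adds vertices $k^{+},k^{-}$ and arcs $(o,k^{+})$, $(k^{+},k^{-})$, $(k^{-},o)$ of lengths $k$, $k+\tau_{k}$, $k$. Equating the slacks gives
\begin{equation*}
y_{k^{\pm}}^{\ast}=\pm\tau_{k}/3,
\qquad
g_{k}=k+\tau_{k}/3.
\end{equation*}

Each later stage $k$ is specified by a pair $(A,B)$ of disjoint nonempty sets of old vertices. It adds one vertex $v$, arcs from $A$ to $v$ and arcs from $v$ to $B$, all of length $k$. Then
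\begin{equation}
y_{v}^{\ast}=\frac{1}{2}\Bigl(\max_{i\in A}y_{i}^{\ast}+\min_{j\in B}y_{j}^{\ast}\Bigr),
\qquad
g_{k}=k+\frac{1}{2}\Bigl(\min_{j\in B}y_{j}^{\ast}-\max_{i\in A}y_{i}^{\ast}\Bigr).
\label{E-gate}
\end{equation}
By induction, all heights lie in $[-1/3,1/3]$. Hence $|g_{k}-k|\leq1/3$ for all $k$, and the network is rigid by Lemma~\ref{L-chain}.

We represent each register $r_{i}$ by two vertices $i^{+},i^{-}$ of heights $\pm\lambda\log r_{i}$, where initially $\lambda=1/3$. For each instruction, we add $2w$ stages that create new representatives of all registers. They are specified in terms of the previous representatives as follows.
\begin{center}
\begin{tabular}{lll}
\hline
New value of $r_{i}$ & $(A,B)$ for the new $i^{+}$ & $(A,B)$ for the new $i^{-}$\\
\hline
unchanged & $(\{i^{+}\},\{o\})$ & $(\{i^{-}\},\{o\})$\\
$r_{j}\oplus r_{k}$ & $(\{j^{+},k^{+}\},\{o\})$ & $(\{o\},\{j^{-},k^{-}\})$\\
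$r_{j}r_{k}$ & $(\{j^{+}\},\{k^{+}\})$ & $(\{j^{-}\},\{k^{-}\})$\\
$r_{j}^{-1}$ & $(\{j^{-}\},\{o\})$ & $(\{j^{+}\},\{o\})$\\
\hline
\end{tabular}
\end{center}
By \eqref{E-gate}, the new vertices represent the new register values with $\lambda$ halved. In the end, there are $m$ stages and $n$ vertices, and the last vertex $1^{+}$ has height $(\log F)/(3\cdot2^{\ell})$. We number this vertex $1$ and the root $2$.

Take $R=m+1$ and $f_{ij}=0$. All slacks at $\bm{y}^{\ast}$ are at most $m+2/3$, and $|y_{i}^{\ast}-y_{j}^{\ast}|\leq2/3\leq R-g_{m}$. Thus \eqref{I-background} holds, and Lemma~\ref{L-transfer} yields (ii). Property (i) follows from the definition of insertion.
\end{proof}

\subsection{Rank Reversals and Depth of Formulas}

By a \emph{formula} we mean an expression built from matrix entries and nonnegative constants by binary $\oplus$, binary multiplication and raising to fixed real powers, where any power of $0$ is taken to be $0$. Its depth is the largest number of nested operations. Its size is not restricted.

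\begin{corollary}
\label{C-depth}
Let $k\geq1$, $n=30k+7$ and $m=30k+3$. There are matrices $\bm{C}_{1},\ldots,\bm{C}_{m}$ and $\bm{C}$ of order $n$, with one variable judgment in $\bm{C}_{1}$ and $\bm{C}$, whose common solution reverses the order of alternatives $1$ and $2$ exactly $2^{k}$ times as this judgment increases through an interval. Every formula that gives $x_{1}/x_{2}$ for these matrices has depth at least $k/2$.
\end{corollary}
\begin{proof}
Start with $(r_{1},r_{2},r_{3})=(t,2,1)$ and repeat the following block $k$ times:
\begin{equation*}
r_{3}\leftarrow r_{1}^{-1},
\quad
r_{1}\leftarrow r_{1}\oplus r_{3},
\quad
r_{1}\leftarrow r_{1}^{-1},
\quad
r_{3}\leftarrow r_{1}r_{2},
\quad
r_{1}\leftarrow r_{1}r_{3}.
\end{equation*}
The block applies the tent map $\psi(\tau)=1-2|\tau|$ to $\log r_{1}$. The iterate $\psi^{k}$ has $2^{k}$ linear pieces on $[-1,1]$, each with range $[-1,1]$. By Theorem~\ref{T-universal}, $\log(x_{1}/x_{2})$ is a positive multiple of $\psi^{k}(\log t)$, which changes sign $2^{k}$ times.

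Each subformula is either identically zero or has a logarithm that is piecewise linear in $\log t$. If two operands have $p$ and $q$ pieces, their product or maximum has at most $2(p+q)$ pieces, and a power adds none. A formula of depth $D$ thus has at most $4^{D}$ pieces, which gives $4^{D}\geq2^{k}$.
\end{proof}

For matrices of order polynomial in $n$, the sum, product, conjugate transpose, trace, Kleene star and spectral radius all have formulas of depth $O(\log^{2}n)$, by repeated squaring. Any matrix expression for the lexicographic solutions that is made of these operations must therefore nest $\Omega(m/\log^{2}n)$ of them on the above family. In this sense, the number of steps in \eqref{E-recurrence} is optimal up to a polylogarithmic factor.

Raising all judgments to a power $\varepsilon>0$ raises the solution to the same power. So the reversals also occur for matrices arbitrarily close to a consistent one.

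\subsection{Interval Judgments and Exact Arithmetic}

\begin{corollary}
\label{C-interval}
The following statements hold for each of the three lexicographic solutions, with rational judgments written in binary.
\begin{enumerate}[(i)]
\item
If one judgment is specified only by an interval, it is NP-hard to decide whether some value in this interval gives a solution with $x_{1}>x_{2}$.
\item
Deciding whether $a_{1}^{b_{1}}\cdots a_{q}^{b_{q}}>1$, for positive rationals $a_{i}$ and integers $b_{i}$ written in binary, reduces in polynomial time to deciding whether a problem with exact judgments has a solution with $x_{1}>x_{2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take a Boolean formula in conjunctive normal form with $q$ variables. For $\tau=\log t\in[-1,1]$, give variable $i$ the value $u_{i}=\psi^{i-1}(\tau)$ and its negation the value $-u_{i}$. Let $\log F(t)$ be the minimum over clauses of the largest value of a literal in the clause. The function $F$ has a program of polynomial size whose other inputs are $1$ or $2$.

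If $F(t)>1$, then making true exactly the variables with $u_{i}>0$ satisfies the formula. Conversely, $\psi$ maps each of the intervals $(-1,0)$ and $(0,1)$ onto $(-1,1)$. By backward induction, $(u_{1},\ldots,u_{q})$ takes every pattern of strict signs. Hence $F(t)>1$ for some $t\in[1/2,2]$ exactly when the formula is satisfiable. It remains to apply Theorem~\ref{T-universal}.

(ii) Write $a_{i}=2^{e_{i}}t_{i}$ with integers $e_{i}$ and $t_{i}\in[1,2]$. Repeated squaring computes the product from the inputs $1,2,t_{1},\ldots,t_{q}$ by a program of polynomial size. Apply Theorem~\ref{T-universal} to this program.
\end{proof}

The comparison problem in (ii) is studied in \cite{Etessami2014}, where a polynomial bound for unrestricted $q$ is obtained under number-theoretic conjectures. Turning the operation counts of \cite{Krivulin2024} into polynomial bit complexity of exact ranking, for arbitrary rational judgments, would give such a bound unconditionally.

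\section{Complexity on the Three-Point Scale}
\label{S-complete}

In Theorem~\ref{T-universal}, the stages are kept in order by the sizes of the judgments, and the signal is halved by each instruction. We now keep the stages in order by the numbers of their links. This requires only the lengths $0$ and $1$, and the signal changes very little from gate to gate.

\subsection{Network of a Monotone Circuit}

Take a monotone circuit with $s\geq1$ gates, and put
\begin{equation*}
\eta=\frac{1}{20s},
\qquad
L_{0}=320s^{2},
\qquad
L_{k}=40s(2s-k),
\quad
k=1,\ldots,s.
\end{equation*}
We define a chain network $\mathcal{N}$ with stages numbered $0,1,\ldots,s$, where stage $k$ has $L_{k}$ links. Arcs entering the root have length $1$, and all other arcs have length $0$. The root thus acts as height $0$ for the arcs leaving it and as height $1$ for the arcs entering it.

Stage $0$ is a chain from the root to itself. Its vertices have the heights $q/L_{0}$ with $0<q<L_{0}$. Those at heights $1/2+\eta$ and $1/2-\eta$ represent true and false, and the one at height $1/2$ is denoted by $h$.

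If gate $k$ is an OR gate, then stage $k$ is a chain from the representatives of its operands to the root, and the first new vertex represents the gate. If it is an AND gate, then stage $k$ is a chain from the root to the representatives of its operands, and the last new vertex represents the gate. Let $u$ be the representative of the last gate.

We also define nominal heights $\bar{\bm{y}}$, which do not depend on the values of the gates. They equal $\bm{y}^{\ast}$ on the root and on stage $0$. Vertex $v_{q}$ of stage $k\geq1$ has nominal height $1/2+q/(2L_{k})$ for an OR gate, and $q/(2L_{k})$ for an AND gate.

\begin{lemma}
\label{L-circuit}
The network $\mathcal{N}$ is rigid at $\bm{y}^{\ast}$ and has the following properties.
\begin{enumerate}[(i)]
\item
We have $0<g_{k}\leq1/40$ for all $k$, and $g_{k}\leq y_{i}^{\ast}\leq1-g_{k}$ for each vertex $i$ added at stage $k$.
\item
For each vertex $i$, we have $|y_{i}^{\ast}-\bar{y}_{i}|\leq3\eta/2$.
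\item
The number $\delta=y_{u}^{\ast}-1/2$ satisfies $\eta/2\leq|\delta|\leq3\eta/2$, and it is positive exactly when the circuit is true.
\end{enumerate}
\end{lemma}
\begin{proof}
For an OR gate $k$, let $a$ be the larger height of its operands. The new vertices divide $[a,1]$ into $L_{k}$ equal parts, so $g_{k}=(1-a)/L_{k}$ and the gate has height $a+g_{k}$. For an AND gate, let $b$ be the smaller height of its operands. The new vertices divide $[0,b]$ into $L_{k}$ equal parts, so $g_{k}=b/L_{k}$ and the gate has height $b-g_{k}$. By induction, all new heights lie in $(0,1)$, and
\begin{equation*}
0<g_{k}\leq1/L_{k}\leq1/(40s^{2})=\eta/(2s).
\end{equation*}
This gives (i).

A second induction shows that the height of gate $k$ is within $k\eta/(2s)$ of $1/2+\eta$ if the gate is true, and of $1/2-\eta$ if it is false. This gives (iii). It also shows that each of the numbers $a$ and $b$ is within $3\eta/2$ of $1/2$, which gives (ii) and
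\begin{equation*}
(1-3\eta)/2\leq L_{k}g_{k}\leq(1+3\eta)/2,
\qquad
k=1,\ldots,s.
\end{equation*}
Since $\eta\leq1/20$, for $1\leq k<s$ we have
\begin{equation*}
\frac{L_{k}}{L_{k+1}}\geq1+\frac{1}{2s}=1+10\eta\geq\frac{1+3\eta}{1-3\eta},
\end{equation*}
and so $g_{k}\leq g_{k+1}$. Moreover, $g_{1}\geq(1-3\eta)/(160s^{2})\geq1/L_{0}=g_{0}$. Thus (R1) holds, and (R2) follows from Lemma~\ref{L-chain}.
\end{proof}

\subsection{Completeness Theorem}

\begin{theorem}
\label{T-complete}
Let all judgments belong to $\{1/2,1,2\}$, and let the numbers of alternatives and criteria be part of the input. Deciding whether there is a solution with $x_{1}>x_{2}$ is P-complete for each of the following:
\begin{enumerate}[(i)]
\item the lexicographic ordering solutions of problem \eqref{P-multi};
\item the lexicographic max-ordering solutions of problem \eqref{P-multi};
\item the strict solutions for a single matrix.
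\end{enumerate}
Each problem remains P-hard under the promise that the solution is unique and satisfies either $x_{1}\geq1.05x_{2}$ or $x_{2}\geq1.05x_{1}$.
\end{theorem}
\begin{proof}
We first show membership in P. On the logarithmic scale, each error $z_{l}$ is a maximum of affine functions with coefficients $0,\pm1$. Minimizing the sorted errors lexicographically amounts to minimizing, for $q=1,2,\ldots$ in turn, the sum of the $q$ largest errors. This sum equals $\min_{\zeta}\{q\zeta+\sum_{l}\max(z_{l}-\zeta,0)\}$ \cite{Ogryczak2003}. In all three cases, we therefore minimize polynomially many linear functions in turn over one rational polyhedron of polynomial size. Each optimum is attained on a face of this polyhedron and so has polynomial bit length. One more linear program decides whether $x_{1}>x_{2}$ is possible.

To prove hardness, we amplify the signal $\delta$ of Lemma~\ref{L-circuit}. Take copies $\mathcal{N}_{0},\ldots,\mathcal{N}_{3s-1}$ of $\mathcal{N}$, and identify the vertex $u$ of $\mathcal{N}_{j}$ with the vertex $h$ of $\mathcal{N}_{j+1}$ for $0\leq j<3s-1$. Let $E_{k}$ be the union of the groups numbered $k$ in all copies. Define $\bm{y}^{\ast}$ by raising the heights in $\mathcal{N}_{j}$ by $j\delta$. This agrees with the identifications and changes neither slacks nor gaps.

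The new network is rigid. Indeed, if $\bm{y}-\bm{y}^{\ast}$ is not constant, then it is not constant on some copy. Each such copy supplies an index by (R2), and the least of these indices satisfies (R2) for the whole network.

Give each vertex its nominal height in $\mathcal{N}$, using either copy for an identified vertex. Then $\bar{y}_{i}\in[0,1]$, and by Lemma~\ref{L-circuit},
\begin{equation*}
|y_{i}^{\ast}-\bar{y}_{i}|\leq3\eta/2+(3s-1)|\delta|\leq9/40.
\end{equation*}
Take $R=1$, and let $f_{ij}$ be the integer nearest to $\bar{y}_{i}-\bar{y}_{j}$, with ties rounded toward zero. This matrix is skew-symmetric. All slacks at $\bm{y}^{\ast}$ are at most $1$, and
\begin{equation*}
|f_{ij}-y_{i}^{\ast}+y_{j}^{\ast}|\leq1/2+9/20\leq1-g_{s}.
\end{equation*}

By Lemma~\ref{L-transfer}, the vector $(2^{y_{i}^{\ast}})$ is the common solution for the resulting matrices. Their entries belong to $\{1/2,1,2\}$, since $f_{ij}\in\{0,\pm1\}$ and $R-d_{e}\in\{0,1\}$. Let alternative $1$ be the vertex $u$ of the last copy, and alternative $2$ the vertex $h$ of the first. Then $x_{1}/x_{2}=2^{3s\delta}$. This ratio is at least $2^{3/40}>1.05$ if the circuit is true, and at most $2^{-3/40}$ otherwise.

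There are $O(s^{4})$ alternatives and $s+1$ criteria. Each entry is determined by the wiring of the circuit and by arithmetic on numbers of $O(\log s)$ bits. The reduction therefore works in logarithmic space.
\end{proof}

On the same scale, the logarithm of the max-ordering matrix $(\theta^{-1}\bm{A})^{\ast}$ is obtained by $O(\log n)$ rounds of matrix multiplication on short rational numbers, and so it is computable in NC. The hardness thus arises only in the lexicographic refinement of the max-ordering solution.

\section{Applications to Related Problems}
\label{S-applications}

\subsection{Max-Balancing}

A positive square matrix is max-balanced if, for every nonempty proper index set $U$, its largest entry with $i\in U$, $j\notin U$ equals its largest entry with $i\notin U$, $j\in U$. For each positive matrix $\bm{C}$, there is a vector $\bm{x}>\bm{0}$, unique up to a factor, such that the matrix $(c_{ij}x_{j}/x_{i})$ is max-balanced \cite{Schneider1991}.

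\begin{corollary}
\label{C-balancing}
For pairwise comparison matrices with entries in $\{1/2,1,2\}$, deciding whether the max-balancing vector has $x_{1}>x_{2}$ is P-complete, even under the promise that $x_{1}$ and $x_{2}$ differ by a factor of at least $1.05$.
\end{corollary}
\begin{proof}
By Theorem~\ref{T-complete}, it suffices to show that a strict solution $\bm{x}$ is the max-balancing vector. Otherwise, for some $U$, the largest scaled entry from $U$ to its complement exceeds the largest one in the opposite direction. A slight proportional increase of the ratings in $U$ then lowers the largest error of the pairs split by $U$, and it leaves the other errors unchanged. By Lemma~\ref{L-sorted}, $\bm{x}$ is not a strict solution.
\end{proof}

\subsection{Nucleolus of Bipartite Matching Games}

In the matching game of a graph, the players are the vertices, and the value $\nu(S)$ of a coalition $S$ is the size of a maximum matching inside $S$. An allocation is a vector $\bm{\pi}\geq\bm{0}$ whose sum is the value of the set of all players. The surplus of $S$ is $\sum_{i\in S}\pi_{i}-\nu(S)$, and the core consists of the allocations with no negative surplus. The nucleolus is the allocation that lexicographically maximizes the nondecreasingly sorted vector of all surpluses. It belongs to the core whenever the core is nonempty \cite{Schmeidler1969}, and for bipartite graphs it is computable in polynomial time \cite{Solymosi1994}.

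\begin{theorem}
\label{T-nucleolus}
Deciding whether a given player receives more than $1/2$ in the nucleolus of the matching game of an unweighted bipartite graph is P-complete.
\end{theorem}
\begin{proof}
Let $W$ be the set of vertices of $\mathcal{N}$ other than the root. For each $i\in W$, take players $i,i'$ and an edge $\{i,i'\}$. For each arc $(i,j)$ with both ends in $W$, add the edge $\{i',j\}$. The graph is bipartite, and the edges $\{i,i'\}$ form a perfect matching. Hence each core allocation has the form $\pi_{i}=y_{i}$, $\pi_{i'}=1-y_{i}$. Put $y_{o}=0$. Then the slacks of the arcs $(i,j)$, $(o,j)$ and $(i,o)$ are the surpluses of $\{i',j\}$, $\{j\}$ and $\{i'\}$, respectively.

Fix a maximum matching in each coalition. The surplus of the coalition is the sum of the surpluses of its matched edges and its unmatched players. At $\bm{y}^{\ast}$ all these terms are nonnegative, so $\bm{y}^{\ast}$ gives a core allocation.

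Let $\bm{y}\ne\bm{y}^{\ast}$ give another core allocation, and take $k$ from Lemma~\ref{L-chain}. A term that differs between $\bm{y}$ and $\bm{y}^{\ast}$ involves a vertex added at stage $k$ or later, and it does not come from an edge $\{i,i'\}$. By (R1) and Lemma~\ref{L-circuit}(i), this term is at least $g_{k}$ at $\bm{y}^{\ast}$. So every coalition whose surplus differs has surplus at least $g_{k}$ at $\bm{y}^{\ast}$. By (R2), one of them has surplus less than $g_{k}$ at $\bm{y}$.

Lemma~\ref{L-sorted}, applied to the negated surpluses, shows that $\bm{y}^{\ast}$ is strictly better than $\bm{y}$. Thus $\bm{y}^{\ast}$ gives the nucleolus, and $\pi_{u}>1/2$ exactly when the circuit is true.
\end{proof}

\subsection{Doubly Stochastic Scaling}

A nonnegative square matrix $(a_{ij})$ has total support if it has the same zero pattern as some doubly stochastic matrix. In this case, there is exactly one doubly stochastic matrix with entries $p_{ij}=\rho_{i}a_{ij}\gamma_{j}$, where all $\rho_{i},\gamma_{j}>0$ \cite{Sinkhorn1967}. It is called the doubly stochastic scaling.

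Although this problem involves no lexicographic choice, it inherits the hardness. We use the known idea that max-balancing is a limiting form of the balancing of sums, in a quantitative form.

\begin{theorem}
\label{T-scaling}
Given a zero-one matrix of order $N$ with total support, it is P-hard to compute the entries of its doubly stochastic scaling with absolute error at most $2^{-N}$.
\end{theorem}
\begin{proof}
Add the arcs $(o,u)$ and $(o,h)$ of length $0$ to the last group of $\mathcal{N}$. Their slacks exceed $g_{s}$, so the network remains rigid. Let $W$ be the set of its vertices other than the root. Split the root into a source $\bot$ of height $0$, which keeps the outgoing arcs, and a sink $\top$ of height $1$, which keeps the incoming arcs.

The slack of each arc $(i,j)$ is now $\sigma_{ij}=y_{j}^{\ast}-y_{i}^{\ast}>0$. The graph is acyclic, and every arc lies on a path from $\bot$ to $\top$. It has $n=|W|+2\geq320s$ vertices and at most $n^{2}/2$ arcs. Put $T=n^{3}$.

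\emph{The matrix.} Take disjoint sets $I_{1},\ldots,I_{T}$ and $J_{1},\ldots,J_{T}$ of three new indices each, and put $I_{0}=\{\bot\}$ and $J_{T+1}=\{\top\}$. The rows are indexed by $W$ and the sets $I_{q}$, and the columns by $W$ and the sets $J_{q}$, so that $N=n-1+3T$. Place ones at $(i,i)$ for $i\in W$, at $(i,j)$ for each arc, and throughout the blocks $I_{q}\times J_{q}$ for $1\leq q\leq T$ and $I_{q}\times J_{q+1}$ for $0\leq q\leq T$.

In a doubly stochastic matrix with this pattern, row $i$ and column $i$ have equal sums for $i\in W$. Hence the entries on the arcs form a flow from $\bot$ to $\top$, of some value $\varphi\in(0,1)$. The remaining row and column sums show in turn that each block $I_{q}\times J_{q+1}$ has sum $1-\varphi$, and each block $I_{q}\times J_{q}$ has sum $2+\varphi$. Conversely, a flow of value $\varphi<1$ that is positive on all arcs extends to such a matrix with constant blocks. So the zero-one matrix has total support.

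\emph{The size of the scaling factors.} Consider the scaling $(p_{ij})$, normalized by $\rho_{\bot}=1$. The sum of a block is the sum of its row factors times the sum of its column factors. Multiplying and dividing the block sums alternately, we obtain
\begin{equation*}
\gamma_{\top}=\frac{(1-\varphi)^{T+1}}{(2+\varphi)^{T}}=2^{-\beta},
\qquad
\text{where }\beta\geq T.
\end{equation*}

The product of the entries $p_{ij}$ along a path from $\bot$ to $\top$ equals $\gamma_{\top}$ times the product of $p_{ii}$ over its inner vertices, and so it is at most $2^{-T}$. The flow decomposes into at most $n^{2}$ paths, each with at most $n$ arcs, and one of them carries at least $\varphi/n^{2}$. Thus $(\varphi/n^{2})^{n}\leq2^{-T}$, and $\varphi\leq n^{2}2^{-n^{2}}\leq1/2$. It follows that $\beta\leq3T$. Since the graph is acyclic, the flow through a vertex is at most $\varphi$, and so $p_{ii}\geq1/2$ for all $i\in W$.

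\emph{Comparison with the heights.} Put $\xi_{\bot}=0$ and $\xi_{j}=-\log\gamma_{j}-\beta y_{j}^{\ast}$ for $j\in W\cup\{\top\}$. Then $\xi_{\top}=0$. Since $\rho_{i}=p_{ii}/\gamma_{i}$ for $i\in W$, each arc satisfies
\begin{equation}
\tfrac{1}{2}\,2^{-\beta\sigma_{ij}+\xi_{i}-\xi_{j}}
\leq p_{ij}\leq
2^{-\beta\sigma_{ij}+\xi_{i}-\xi_{j}}.
\label{I-entries}
\end{equation}

Let $\alpha<\alpha+\Delta$ be consecutive distinct values among the $\xi_{i}$, and put $U=\{i:\xi_{i}>\alpha\}$. Either $U$ or its complement lies in $W$. Therefore the flows out of $U$ and into $U$ are equal. By Lemma~\ref{L-cut}, the least slacks in the two directions have a common value $\sigma$. Bounding the outflow from below and the inflow from above by \eqref{I-entries}, we get
\begin{equation*}
\tfrac{1}{2}\,2^{-\beta\sigma+\Delta}\leq\tfrac{1}{2}\,n^{2}\,2^{-\beta\sigma-\Delta}.
\end{equation*}
So $\Delta\leq\log n$, and any two of the numbers $\xi_{i}$ differ by at most $n^{2}$.

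Now $p_{\bot u}=\gamma_{u}$ and $p_{\bot h}=\gamma_{h}$, and by Lemma~\ref{L-circuit}(iii),
\begin{equation*}
\log(p_{\bot h}/p_{\bot u})=\beta\delta+\xi_{u}-\xi_{h},
\qquad
|\beta\delta|\geq n^{3}/(40s)\geq8n^{2}.
\end{equation*}
Hence one of these two entries is at least twice the other, and $p_{\bot h}$ is the larger exactly when the circuit is true. The heights of $u$ and $h$ are below $0.6$, so both entries are at least $2^{-0.6\beta-n^{2}}\geq2^{-2T}$. They therefore differ by at least $2^{-2T}>2\cdot2^{-N}$, and their approximations determine the value of the circuit. The matrix is constructed in logarithmic space.
\end{proof}

\section{Illustrative Example}
\label{S-example}

We illustrate the stages used in Theorem~\ref{T-universal} with four alternatives $o$, $1^{+}$, $1^{-}$, $v$, listed in this order. The first stage reads an input $t\in[1/2,2]$. The second adds $v$ with $A=\{1^{+},1^{-}\}$ and $B=\{o\}$. With $R=3$ and $f_{ij}=0$, we obtain
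\begin{equation*}
\bm{C}_{1}=
\begin{pmatrix}
1&1/4&4&1\\
4&1&t/4&1\\
1/4&4/t&1&1\\
1&1&1&1
\end{pmatrix},
\qquad
\bm{C}_{2}=
\begin{pmatrix}
1&1&1&2\\
1&1&1&1/2\\
1&1&1&1/2\\
1/2&2&2&1
\end{pmatrix}.
\end{equation*}

The first criterion has the minimum $\theta_{1}=4t^{-1/3}$ and fixes the first three ratings. The second then has the minimum $\theta_{2}=2(t\oplus t^{-1})^{1/6}<\theta_{1}$ and fixes the fourth. Both lexicographic principles give
\begin{equation*}
\bm{x}=\bigl(1,\ t^{1/3},\ t^{-1/3},\ (t\oplus t^{-1})^{1/6}\bigr)^{T}.
\end{equation*}
As $t$ grows, the fourth rating first falls and then rises relative to the first, although the variable judgment involves neither of these alternatives. Corollary~\ref{C-depth} results from repeating this folding.

\section{Conclusion}
\label{S-conclusion}

We have shown that the lexicographic log-Chebyshev solutions simulate all max-algebraic programs on a bounded domain, up to a positive power, and that they are P-complete on a three-point scale. The difference in form between the max-ordering formula and the lexicographic recurrences of \cite{Krivulin2024} thus reflects a difference between the problems themselves. For formulas of max-algebra this is unconditional, and for general parallel algorithms it holds unless $\mathrm{P}=\mathrm{NC}$.

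The results concern the worst case and require a growing number of criteria. The rank reversals of Corollary~\ref{C-depth} and the instances of Corollary~\ref{C-interval} involve exponentially small differences between ratings, whereas the gap in Theorem~\ref{T-complete} is constant. Theorem~\ref{T-scaling} does not cover scaling to inverse polynomial absolute error. We leave open whether every Pareto-optimal choice of ratings is as hard as the lexicographic ones, or whether some Pareto-optimal solution of problem \eqref{P-multi} can be found in NC.

\end{document}
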